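# Duality and Existence of Robust Classifiers for General Losses and Arbitrary Borel Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learner-agnostic adversarial risk minimization with an optimal transport penalty. García Trillos and García Trillos obtained a dual formulation for finitely many labels, convex losses, and label-preserving costs that are lower semicontinuous and coercive. Their description of an optimal classifier presupposes a dual solution and a measurability property. We prove that duality and the minimax identity hold for every Borel cost that vanishes on the diagonal, on arbitrary Polish feature and label spaces, even when the adversary can change labels. Moreover, a dual solution and an optimal Borel classifier always exist. The convexity condition that we place on the loss is necessary. We also characterize when continuous potentials suffice, show that optimal hard classifiers can fail to exist with three classes, and derive a dimension-free confidence bound for the optimal robust cross-entropy risk.

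## 1 Introduction

This paper concerns the minmax problem

$$
\mathsf P(\mu):=\inf_{f\in\mathcal F_{\rm all}}J(f),\qquad J(f):=\sup_{\tilde\mu:\ C(\mu,\tilde\mu)<\infty}\{R(\tilde\mu,f)-C(\mu,\tilde\mu)\},\tag{1}
$$

where

$$
R(\tilde\mu,f):=\int\ell(f(\tilde x),\tilde y)\,d\tilde\mu(\tilde x,\tilde y),\qquad C(\mu,\tilde\mu):=\inf_{\pi\in\Gamma(\mu,\tilde\mu)}\int c\,d\pi .
$$

The feature space $\mathcal X$ and the label space $\mathcal Y$ are Polish. The measures $\mu,\tilde\mu$ are Borel probability measures on $\mathcal Z=\mathcal X\times\mathcal Y$, and $\Gamma(\mu,\tilde\mu)$ is the set of their couplings. The family $\mathcal F_{\rm all}$ consists of all Borel maps from $\mathcal X$ to a space $V$ of predictions. In multiclass classification, $V$ is the probability simplex $\Delta_{\mathcal Y}$.

In (1), a learner chooses $f$, and an adversary then pays $C(\mu,\tilde\mu)$ to replace the data distribution $\mu$ by $\tilde\mu$. Since $f$ is unrestricted, $\mathsf P(\mu)$ is a lower bound on the robust risk of every model. Reversing the order of play gives

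$$
\mathsf B(\mu):=\sup_{\tilde\mu:\ C(\mu,\tilde\mu)<\infty}\ \inf_{f\in\mathcal F_{\rm all}}\{R(\tilde\mu,f)-C(\mu,\tilde\mu)\}\ \le\ \mathsf P(\mu).\tag{2}
$$

Most of the literature treats *label-preserving* costs,

$$
c((x,y),(\tilde x,\tilde y))=\begin{cases}c_{\mathcal X}(x,\tilde x),&y=\tilde y,\\ \infty,&y\ne\tilde y.\end{cases}\tag{3}
$$

An important case is the *$0$-$\infty$ cost* of a family of attack sets $N(x)\ni x$. Here $c_{\mathcal X}(x,\tilde x)$ is $0$ if $\tilde x\in N(x)$ and $\infty$ otherwise. Taking $N(x)$ to be a ball gives adversarial training.

C. A. García Trillos and N. García Trillos [1] identified $\mathsf P(\mu)$ with the value of a dual problem. They take $\mathcal Y$ finite, $\ell$ convex on $\Delta_{\mathcal Y}$, and $c$ of the form (3), with $c_{\mathcal X}$ lower semicontinuous and subject to a compactness condition. These hypotheses exclude open balls, balls in infinite-dimensional normed spaces, attacks on labels, and regression. Their formula for an optimal classifier is also conditional: it requires that the dual problem have a solution and that the resulting map be Borel. For general distributions with more than two classes, existence was known, to our knowledge, only for the 0-1 loss and under similar hypotheses on the cost [3].

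Our goal is to remove these restrictions on the cost and the labels, and to prove existence unconditionally.

### 1.1 Main results

We work under the following assumptions.

**Assumption 1.** $V$ is a compact metric space, $\ell:V\times\mathcal Y\to[0,\infty]$ is Borel, and each $\ell(\cdot,y)$ is lower semicontinuous. For all $v,v'\in V$ and $t\in(0,1)$ there is $w\in V$ with

$$
\ell(w,y)\le t\,\ell(v,y)+(1-t)\,\ell(v',y)\qquad\forall y\in\mathcal Y.\tag{4}
$$

**Assumption 2.** The cost $c:\mathcal Z\times\mathcal Z\to[0,\infty]$ is Borel, and $c(z,z)=0$ for all $z$.

For a nonempty finite set $A\subseteq\mathcal Y$, let $\Delta_A^\circ$ be the set of probability vectors on $A$ with positive entries. For $m\in\Delta_A^\circ$ and $z_A=(z_y)_{y\in A}\in\mathcal Z^A$, put

$$
\ell_A(m):=\inf_{v\in V}\sum_{y\in A}m_y\ell(v,y),\qquad c_A(z_A,m):=\inf_{\tilde x\in\mathcal X}\sum_{y\in A}m_y\,c(z_y,(\tilde x,y)).
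$$

The dual problem is

$$
\begin{aligned}
\mathsf D(\mu):=&\inf_{u:\mathcal Z\to[0,\infty]\ \text{Borel}}\ \int u\,d\mu\\
&\ \text{s.t.}\quad \ell_A(m)\le\sum_{y\in A}m_yu(z_y)+c_A(z_A,m)\qquad\forall A,\ z_A,\ m.
\end{aligned}\tag{5}
$$

We write $\mathsf D_k(\mu)$ for the value obtained by keeping only the constraints with $|A|\le k$.

**Theorem 3.** *Under Assumptions 1 and 2, the following hold for every $\mu$.*

1. *$\mathsf P(\mu)=\mathsf B(\mu)=\mathsf D(\mu)$ in $[0,\infty]$.*
2. *Problem (5) has a solution, and problem (1) has a solution in $\mathcal F_{\rm all}$.*
3. *For every solution $u$ of (5) there is $f\in\mathcal F_{\rm all}$ such that*
$$
\ell(f(\tilde x),y)\le u(z)+c(z,(\tilde x,y))\qquad\forall z\in\mathcal Z,\ \tilde x\in\mathcal X,\ y\in\mathcal Y.\tag{6}
$$
*A map $f\in\mathcal F_{\rm all}$ solves (1) if and only if it satisfies (6) for some solution $u$ of (5).*
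4. *If all sublevel sets $\{\ell(\cdot,y)\le a\}$, $a<\infty$, are convex subsets of $\mathbb R^d$, then $\mathsf P(\mu)=\mathsf D_{d+1}(\mu)$.*

*Conversely, suppose that $\ell$ satisfies all of Assumption 1 except (4). Then there are a finite $\mathcal X$, a label-preserving cost, and a finitely supported $\mu$ with $\max\{\mathsf B(\mu),\mathsf D(\mu)\}<\mathsf P(\mu)$.*

**Remark 4.** Condition (4) is Ky Fan's notion of a convexlike function. Assumption 1 covers all nonnegative lower semicontinuous convex losses on $\Delta_{\mathcal Y}$, as well as the examples with infinitely many labels in Section 1.2.

For finite $\mathcal Y$, part 1 and dual attainment hold for any measurable loss satisfying (4), without compactness or semicontinuity. To see this, let $\bar V$ be the closure of $\{\ell(v,\cdot):v\in V\}$ in $[0,\infty]^{\mathcal Y}$, with loss $\bar\ell(s,y)=s_y$. This loss satisfies Assumption 1 and has the same functions $\ell_A$. Fix $\delta>0$ and a sequence $(v_j)$ whose loss vectors are dense in $\bar V$. Send $s\in\bar V$ to the first $v_j$ with $\ell(v_j,\cdot)\le s+\delta$. This Borel map increases losses by at most $\delta$, so passing to $\bar V$ changes neither $\mathsf P$ nor $\mathsf B$.

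**Remark 5.** Let $\mathcal Y$ be finite and $c$ of the form (3). Setting $u=\infty$ off $\operatorname{spt}\mu$ and $\phi_i=-u(\cdot,i)$ turns (5) into the dual problem of [1], posed over Borel potentials that may equal $-\infty$. Condition (6) becomes $\ell(f(\tilde x),i)\le\phi_i^c(\tilde x)$, where $\phi_i^c$ is the $c$-transform. We do not need $\phi_i^c$ to be Borel. Infinite potentials are unavoidable, even for the cross-entropy loss on the real line (Example 18).

The proof of the barycenter formulation in [1] uses its hypotheses on the cost only through the identity $\mathsf P=\mathsf B$. That formulation therefore extends to all label-preserving costs satisfying Assumption 2.

**Remark 6.** Proposition 13 below shows that

$$
J(f)=\int u_f\,d\mu,\qquad u_f(z):=\sup_{\tilde z=(\tilde x,\tilde y):\ c(z,\tilde z)<\infty}\{\ell(f(\tilde x),\tilde y)-c(z,\tilde z)\},\tag{7}
$$

where $\mu$ is completed. Hence $\int\sup_{\tilde x\in N(x)}\ell(f(\tilde x),y)\,d\mu$ has a Borel minimizer whenever $N$ has a Borel graph. This includes open and closed balls of every radius in every Polish space. Even for the 0-1 loss, the multiclass result of [3] requires bounded sets to be precompact, and for open balls it allows countably many exceptional radii.

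The dual problem of [1] is posed over bounded continuous potentials. Our second theorem determines when these suffice. Let $\mathsf D_{\rm cont}(\mu)$ be the infimum of $\int u\,d\mu$ over those $u\in C_b(\mathcal Z)$ that satisfy the constraints in (5) for $z_A\in(\operatorname{spt}\mu)^A$.

**Theorem 7.** *Let Assumptions 1 and 2 hold, and suppose that $M:=\sup_y\ell(v_0,y)<\infty$ for some $v_0\in V$.*

1. *We have*
$$
\mathsf D_{\rm cont}(\mu)=\sup\Big\{\limsup_n\mathsf P(\nu_n):\ \nu_n\to\mu\text{ weakly},\ \operatorname{spt}\nu_n\subseteq\operatorname{spt}\mu\Big\}.
$$
*Thus continuous potentials suffice exactly when $\mathsf P$ is upper semicontinuous at $\mu$ along such sequences.*
2. *Suppose that $\mathcal Y$ is finite, that $m\mapsto\ell_{\operatorname{spt}m}(m)$ is upper semicontinuous on $\Delta_{\mathcal Y}$, and that every $c_A(\cdot,m)$ is lower semicontinuous. Then $\mathsf D_{\rm cont}(\mu)=\mathsf P(\mu)$. If in addition the infima defining $c_A$ are attained, then the supremum in (2) is attained, and the game has a saddle point.*

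**Remark 8.** The hypothesis on the loss in part 2 holds for convex losses on $\Delta_{\mathcal Y}$ that are finite on its relative interior. Both hypotheses on the cost hold for (3) in each of these cases, as we check in Appendix B:

* $c_{\mathcal X}$ is lower semicontinuous, and $(\tilde x_n)$ is precompact whenever $(x_n)$ and $(c_{\mathcal X}(x_n,\tilde x_n))$ are bounded.
* $c_{\mathcal X}$ is the minimum of such a cost and a positive constant.
* $\mathcal X$ is a separable reflexive Banach space and $c_{\mathcal X}(x,\tilde x)=\theta(\|x-\tilde x\|)$, where $\theta:[0,\infty)\to[0,\infty]$ is nondecreasing and lower semicontinuous, $\theta(0)=0$, and $\theta(r)\to\infty$ as $r\to\infty$.

The first two cases recover the duality of [1] with two provisos: the loss is finite in the interior, and the coercivity condition has its variables ordered as in [3]. The order is immaterial for symmetric costs, and all examples in [1] meet both provisos. Examples 18 and 19 show that the continuous version of duality can fail if either proviso is dropped.

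### 1.2 Main results for some examples of loss functions

#### 1.2.1 Cross-entropy loss

In [1], the cross-entropy dual is written as a fair packing problem when the attack sets are closed balls. This form persists for every cost.

**Corollary 9.** *Let $\mathcal Y$ be finite or countable, let $\ell(v,y)=-\log v_y$ on $\Delta_{\mathcal Y}$, and let $c$ satisfy Assumption 2. Then an optimal Borel classifier exists, and*

$$
\mathsf P(\mu)=\min\Big\{-\int\log\psi\,d\mu:\ \sum_{y\in A}\psi(z_y)\,e^{-c(z_y,(\tilde x,y))}\le1\quad\forall A,z_A,\tilde x\Big\},\tag{8}
$$

*where $\psi:\mathcal Z\to[0,1]$ is Borel. If this value is finite, the minimizer $\psi^*$ is $\mu$-a.e. unique. If $|\mathcal Y|=K<\infty$, then $\int(1/\psi^*)\,d\mu\le K$.*

#### 1.2.2 Quadratic loss

The next result covers regression. With $\mathcal Y=\{e_1,\dots,e_K\}$ it also covers the quadratic loss of [1], and it bounds the error caused by truncating the class interactions, a relaxation discussed there.

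**Corollary 10.** *Let $\mathcal Y\subseteq\mathbb R^d$ be closed, and let $\ell(v,y)=|v-y|^2$ for $v$ in the closed convex hull of $\mathcal Y$. Let $c$ be the $0$-$\infty$ cost of attack sets $N(x)\ni x$ with Borel graph. Then an optimal Borel predictor exists, $\mathsf P(\mu)=\mathsf D_{d+1}(\mu)$, and*

$$
\mathsf D_k(\mu)\le\mathsf P(\mu)\le\frac{k}{k-1}\,\mathsf D_k(\mu)\qquad(k\ge2).
$$

*No smaller factor works in all dimensions. For $d=1$,*

$$
\mathsf P(\mu)=\min\Big\{\int r^2d\mu:\ r\ge0\text{ Borel},\ \ r(x,y)+r(x',y')\ge|y-y'|\ \text{ if }N(x)\cap N(x')\ne\emptyset\Big\}.
$$

#### 1.2.3 The 0-1 loss with hard classifiers

Hard classifiers, which take values in $\mathcal Y$, violate (4). Optimal ones nevertheless exist for two classes [3, 6, 7] and for countably supported distributions [10]. This does not extend to the general multiclass problem.

**Proposition 11.** *There is a compactly supported $\mu$ on $\mathbb R^6\times\{1,2,3\}$ for which adversarial training with the 0-1 loss and closed Euclidean balls of radius $1/\sqrt2$ has no minimizer among Borel hard classifiers.*

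### 1.3 Related literature

Learner-agnostic bounds based on optimal transport were introduced for binary classification in [4]. Minimax and existence theorems in that setting appear in [5, 6, 7] for the 0-1 loss and in [8] for surrogate losses. The results of [8] concern balls in $\mathbb R^d$ and allow some nonconvex margin losses, which Theorem 3 does not cover.

For several classes and the 0-1 loss, [2] gave multimarginal and barycenter formulations, [3] proved the existence of Borel saddle points, [9] used conflict hypergraphs for finitely supported data, and [11] obtained limit theorems for regular costs. The recent paper [10] allows arbitrary measurable attack sets, for the 0-1 loss and countably supported $\mu$. The form of the dual (5), and the idea of describing attacks by measures on weighted tuples, come from [1].

Our tools have precedents elsewhere. Kellerer [12] proved transport duality for measurable costs through Choquet's capacitability argument, which is combined with Komlós' theorem in [13]. Kantorovich duality itself can fail for Borel costs taking the value $\infty$ (see [13]), so Theorem 3 requires a separate argument. The proof of Theorem 7 follows the concave-envelope approach used in Bayesian persuasion [14]. Identities of the type (7) are familiar from distributionally robust optimization [15].

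### 1.4 Outline

Section 2 proves Theorem 3 and the results of Section 1.2. Section 3 gives a statistical application. The Appendix contains the proof of an abstract duality statement, the proof of Theorem 7, and two examples.

*Additional notation.* We write $\mathcal P(E)$ and $\mathcal M_+(E)$ for the Borel probability measures and the finite positive Borel measures on $E$, with the weak topology. We set $\langle p,u\rangle=\int u\,dp$.

We use the following standard results, in which all spaces are Polish.

* **(F1)** A Borel map becomes continuous after its domain is given a suitable finer Polish topology with the same Borel sets [16, 13.11].
* **(F2)** If a Borel subset of $E\times E'$ has compact sections in $E'$, then its projection onto $E$ is Borel [16, 28.8].
* **(F3)** Countably many analytic sets with empty intersection have Borel supersets with empty intersection (Novikov) [16, 28.5].
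* **(F4)** A Borel subset of $E\times E'$ has a universally measurable selection over its projection onto $E$ (Jankov–von Neumann) [16, 18.1].
* **(F5)** A bounded sequence in $L^1(\mu)$ has a subsequence whose Cesàro means converge $\mu$-a.e. (Komlós) [17].

## 2 Proofs

### 2.1 Proof of Theorem 3

We begin with a duality statement that assumes only measurability. It is proved in Appendix A.

**Proposition 12.** *Let $\Omega$ be a standard Borel space. Let $h:\Omega\to[0,\infty]$ and $\omega\mapsto p_\omega\in\mathcal P(\mathcal Z)$ be Borel, with every $p_\omega$ finitely supported. Call $\Pi\in\mathcal M_+(\Omega)$ admissible if $\int p_\omega\,d\Pi(\omega)\le\mu$. Then*

$$
\min\Big\{\int u\,d\mu:\ u:\mathcal Z\to[0,\infty]\text{ Borel},\ \langle p_\omega,u\rangle\ge h(\omega)\ \ \forall\omega\Big\}=\sup_{\Pi\text{ admissible}}\int h\,d\Pi,\tag{9}
$$

*and the minimum is attained.*

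We first apply it to a fixed classifier.

**Proposition 13.** *For every $f\in\mathcal F_{\rm all}$, the value $J(f)$ is the minimum of $\int u\,d\mu$ over Borel $u\ge0$ satisfying (6), and (7) holds. Condition (4) is not needed.*

*Proof.* Integrating (6) against couplings gives $J(f)\le\int u\,d\mu$.

For the reverse inequality, apply Proposition 12 with

$$
\Omega=\{(z,\tilde z):c(z,\tilde z)<\ell(f(\tilde x),\tilde y)\},\qquad h=\ell(f(\tilde x),\tilde y)-c(z,\tilde z),\qquad p_{(z,\tilde z)}=\delta_z.
$$

The constraint in (9) is then (6), and $\Pi$ is admissible when its first marginal is at most $\mu$. Restrict such a $\Pi$ to $\{c\le k\}$ and place the unused part of $\mu$ on the diagonal. The result is a coupling of finite cost with first marginal $\mu$. Since $\ell\ge0$ and $c(z,z)=0$, it shows that $J(f)\ge\int_{\{c\le k\}}h\,d\Pi$. Letting $k\to\infty$ and using (9) proves the first claim.

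Finally, (6) says that $u\ge u_f$, and $u_f\ge0$. The sets $\{u_f>a\}$ are analytic. So $u_f$ is $\mu$-measurable and has a Borel majorant equal to it $\mu$-a.e. This gives (7). ∎

Next we pass from potentials to classifiers. For a Borel $u:\mathcal Z\to[0,\infty]$, define the compact sets

$$
S(\tilde x,z,y):=\{v\in V:\ell(v,y)\le u(z)+c(z,(\tilde x,y))\},\qquad S(\tilde x):=\bigcap_{z,y}S(\tilde x,z,y).
$$

Condition (6) means that $f(\tilde x)\in S(\tilde x)$ for all $\tilde x$.

**Lemma 14.** *If $u$ is feasible for (5), then every $S(\tilde x)$ is nonempty. Under the hypothesis of part 4 of Theorem 3, the constraints with $|A|\le d+1$ suffice for this.*

*Proof.* Fix $\tilde x$. By compactness, it is enough to show that finitely many sets $S(\tilde x,z,y)$ always intersect. Discard those whose threshold $u(z)+c(z,(\tilde x,y))$ is infinite, since they equal $V$. Among those with the same $y$, keep one with the smallest threshold. If any sets remain, they are indexed by a finite $A\subseteq\mathcal Y$ and have thresholds $a\in\mathbb R^A$. Feasibility gives

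$$
\ell_A(m)\le m\cdot a\qquad\forall m\in\Delta_A^\circ.\tag{10}
$$

We must show that $a$ belongs to

$$
U:=\{s\in\mathbb R^A:\ \text{some }v\in V\text{ has }\ell(v,y)\le s_y\text{ for all }y\in A\}\subseteq[0,\infty)^A.
$$

This set is nonempty by (10), convex by (4), and closed by compactness and lower semicontinuity. Also, $\ell_A(m)=\inf_{s\in U}m\cdot s$ for $m\in\Delta_A^\circ$.

Suppose that $a\notin U$. Strict separation gives $m\ne0$ with $m\cdot a<\inf_Um\cdot s$. Since $U+[0,\infty)^A=U$, we have $m\ge0$, and we normalize $m$ to be a probability vector. Put $m_y^\delta=(1-\delta)m_y+\delta/|A|$. For small $\delta>0$,

$$
\ell_A(m^\delta)\ge(1-\delta)\inf_{s\in U}m\cdot s>m^\delta\cdot a,
$$

which contradicts (10).

If only the constraints with $|A|\le d+1$ hold, the same argument shows that any $d+1$ of the sets with finite thresholds intersect. When these sets are convex subsets of $\mathbb R^d$, Helly's theorem shows that every finite subfamily intersects. ∎

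The graph of $S$ is defined by an uncountable intersection and need not be Borel. It nevertheless admits a Borel selection.

**Proposition 15.** *If every $S(\tilde x)$ is nonempty, then some $f\in\mathcal F_{\rm all}$ satisfies (6).*

*Proof.* For compact $T\subseteq V$, let $E_T:=\{\tilde x:S(\tilde x)\cap T=\emptyset\}$. By compactness, $E_T$ is the union over $n$ of the projections onto $\mathcal X$ of the sets

$$
\Big\{(\tilde x,z_1,y_1,\dots,z_n,y_n):\ T\cap\bigcap_{j\le n}S(\tilde x,z_j,y_j)=\emptyset\Big\}.
$$

The complement of each of these sets is Borel by (F2). Hence $E_T$ is analytic.

Suppose that a Borel set $G\subseteq\mathcal X$ is disjoint from $E_T$, and write $T=T_1\cup\dots\cup T_r$ with each $T_j$ compact. The analytic sets $G\cap E_{T_j}$ have empty intersection. By (F3), they have Borel supersets $G_j$ with empty intersection. The sets $G\setminus G_j$ cover $G$, and $G\setminus G_j$ is disjoint from $E_{T_j}$. Making them disjoint gives a Borel partition of $G$ such that $S(\tilde x)$ meets $T_j$ throughout the $j$-th cell.

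Start from $(G,T)=(\mathcal X,V)$ and repeat this construction in every cell, using pieces of diameter at most $1/k$ at stage $k$. We obtain compact sets $T^1(\tilde x)\supseteq T^2(\tilde x)\supseteq\cdots$, each of which meets $S(\tilde x)$. The map $T^k(\cdot)$ is constant on the cells of a finite Borel partition.

Let $f(\tilde x)$ be the unique point of $\bigcap_kT^k(\tilde x)$. Then $f$ is a uniform limit of finitely valued Borel maps, so it is Borel. Since $S(\tilde x)$ is closed, it contains $f(\tilde x)$. ∎

It remains to construct attacks. A *configuration* is a tuple $\omega=(\tilde x,(z_j,y_j,m_j)_{j\le n})$, with $n\ge1$ arbitrary, distinct labels $y_j$, and positive weights $m_j$ summing to one. Put

$$
p_\omega=\sum_jm_j\delta_{z_j},\qquad \kappa(\omega)=\sum_jm_jc(z_j,(\tilde x,y_j)),\qquad L(\omega)=\min_{v\in V}\sum_jm_j\ell(v,y_j).
$$

The sublevel sets of $L$ are Borel by (F2). Thus $\Omega:=\{\omega:\kappa(\omega)<L(\omega)\}$ is a standard Borel space, and $h:=L-\kappa$ is Borel on it. For these data, the constraints on the left of (9) are equivalent to those of (5).

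**Lemma 16.** *If $\Pi\in\mathcal M_+(\Omega)$ is admissible and $\int\kappa\,d\Pi<\infty$, then there is $\tilde\mu$ with $C(\mu,\tilde\mu)<\infty$ and*

$$
R(\tilde\mu,f)-C(\mu,\tilde\mu)\ge\int h\,d\Pi\qquad\forall f\in\mathcal F_{\rm all}.
$$

*Proof.* The measure

$$
\pi:=\int\sum_jm_j\,\delta_{(z_j,(\tilde x,y_j))}\,d\Pi+(\mathrm{id},\mathrm{id})_\sharp\Big(\mu-\int p_\omega\,d\Pi\Big)
$$

has first marginal $\mu$ and cost $\int\kappa\,d\Pi$. Its second marginal $\tilde\mu$ satisfies

$$
R(\tilde\mu,f)\ge\int\sum_jm_j\ell(f(\tilde x),y_j)\,d\Pi\ge\int L\,d\Pi.\qquad∎
$$

*Proof of Theorem 3.* If $(f,u)$ satisfies (6), then averaging (6) with weights $m$ and minimizing over $\tilde x$ shows that $u$ is feasible for (5). Conversely, by Lemma 14 and Proposition 15, every feasible $u$ satisfies (6) with some $f\in\mathcal F_{\rm all}$. Proposition 13 therefore gives $\mathsf P(\mu)=\mathsf D(\mu)$. The second assertion of Lemma 14 gives part 4 in the same way.

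Proposition 12, applied to configurations, shows that (5) has a solution and that $\mathsf D(\mu)=\sup_\Pi\int h\,d\Pi$. Apply Lemma 16 to the restriction of an admissible $\Pi$ to $\{\kappa\le k\}$, and let $k\to\infty$. This gives $\mathsf B(\mu)\ge\mathsf D(\mu)$, which together with (2) proves part 1.

If $u$ solves (5), then some $f$ satisfies (6), and every such $f$ has $J(f)\le\int u\,d\mu=\mathsf P(\mu)$. Conversely, if $f$ solves (1), then the minimizer in Proposition 13 solves (5). This proves parts 2 and 3.

For the last assertion, let $v,v',t$ violate (4), and put $a_y=t\ell(v,y)+(1-t)\ell(v',y)$. The compact sets $\{\ell(\cdot,y)\le a_y\}$ have empty intersection. So do those indexed by some finite set $A$ on which $a_y<\infty$. Let $b_y=\min_V\ell(\cdot,y)\le a_y$, and let $\bar b$ be the average of $b_y$ over $A$.

Take $\mathcal X=A\cup\{*\}$ and let $\mu$ be uniform on $\{(y,y):y\in A\}$. Let $c_{\mathcal X}(y,*)=a_y-b_y$, and let $c_{\mathcal X}$ be zero on the diagonal and infinite at all other pairs. By (7),

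$$
J(f)\ge\bar b+\frac1{|A|}\sum_{y\in A}\big(\ell(f(*),y)-a_y\big)^+ .
$$

The sum is a positive lower semicontinuous function of $f(*)\in V$, so $\mathsf P(\mu)>\bar b$.

Now set $u(y,y)=b_y$ for $y\in A$, and $u=\infty$ elsewhere. Testing with $v$ and $v'$ gives $\ell_{A'}(m)\le\sum_ym_ya_y$ for $A'\subseteq A$. This verifies the constraints coming from $\tilde x=*$, and the remaining nontrivial ones read $b_y\le b_y$. Hence $\mathsf D(\mu)\le\bar b$.

Finally, let $f_v$ predict $v$ at $*$ and a minimizer of $\ell(\cdot,y)$ at each $y\in A$, and define $f_{v'}$ likewise. Every $\tilde\mu$ of finite cost satisfies

$$
tR(\tilde\mu,f_v)+(1-t)R(\tilde\mu,f_{v'})=\bar b+C(\mu,\tilde\mu).
$$

Hence $\mathsf B(\mu)\le\bar b$. ∎

### 2.2 Proofs of Section 1.2

#### 2.2.1 Cross-entropy loss

*Proof of Corollary 9.* Take $V=\{v\in[0,1]^{\mathcal Y}:\sum_yv_y\le1\}$ with the product topology. Assumption 1 holds. Giving any missing mass to a fixed label is a Borel operation that does not increase losses, so $V$ and $\Delta_{\mathcal Y}$ define equivalent problems.

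Here $\ell_A(m)=-\sum_ym_y\log m_y$, and for $a\in\mathbb R^A$,

$$
\sup_{m\in\Delta_A^\circ}\{\ell_A(m)-m\cdot a\}=\log\sum_{y\in A}e^{-a_y}.
$$

Apply this with $a_y=u(z_y)+c(z_y,(\tilde x,y))$, omitting the labels for which $a_y=\infty$. The substitution $\psi=e^{-u}$ turns (5) into (8). The feasible set of (8) is convex, so uniqueness follows from strict concavity of the logarithm.

The last claim follows from the usual first-order argument for log-optimal portfolios. The constant $1/K$ is feasible, so the value is finite and $\psi^*>0$ a.e. Put $r=1/(K\psi^*)$. Comparing $\psi^*$ with $(1-t)\psi^*+t/K$ gives

$$
\int\frac{\log(1+t(r-1))}{t}\,d\mu\le0,\qquad 0<t\le\tfrac12.
$$

The integrand is at least $-2\log2$ and increases to $r-1$ as $t\downarrow0$. Monotone convergence gives $\int r\,d\mu\le1$. ∎

#### 2.2.2 Quadratic loss

*Proof of Corollary 10.* Take $V=\mathbb R^d\cup\{\infty\}$ with $\ell(\infty,y)=\infty$. Assumption 1 holds, and the sublevel sets are balls. Projecting onto the closed convex hull of $\mathcal Y$, and sending $\infty$ to a fixed label, does not increase losses. Theorem 3 thus gives existence and $\mathsf P=\mathsf D_{d+1}$.

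Here $\ell_A(m)$ is the variance $\operatorname{Var}(m)$ of $\sum_ym_y\delta_y$. The nontrivial constraints are $\operatorname{Var}(m)\le\sum_ym_yu(z_y)$, for points $z_y=(x_y,y)$ with $\bigcap_yN(x_y)\ne\emptyset$. For two points $z,z'$ with labels $y,y'$, they amount to

$$
|y-y'|^2\le\inf_{0<t<1}\Big\{\frac{u(z)}{1-t}+\frac{u(z')}{t}\Big\}=\big(\sqrt{u(z)}+\sqrt{u(z')}\big)^2.
$$

With $r=\sqrt u$, this gives the formula for $d=1$.

For the truncation bound we use Maurey's sampling argument. Let $u$ be feasible for $\mathsf D_k$, and fix a nontrivial constraint of any size. Let $\hat m$ be the empirical distribution of $k$ independent draws from $m$. It charges at most $k$ labels, so $\operatorname{Var}(\hat m)\le\sum_y\hat m_yu(z_y)$. Taking expectations gives $(1-1/k)\operatorname{Var}(m)\le\sum_ym_yu(z_y)$. Hence $\frac{k}{k-1}u$ is feasible for (5).

For sharpness, let $\mathcal X$ be a point and let the label be uniform on $\{e_1,\dots,e_K\}$. Then $\mathsf P=1-1/K$, while $u\equiv1-1/k$ is feasible for $\mathsf D_k$. Let $K\to\infty$. ∎

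#### 2.2.3 The 0-1 loss with hard classifiers

*Proof of Proposition 11.* Identify $\mathbb R^6$ with $\mathbb C^3$. Let $\mathbb T$ be the unit circle, and fix $\lambda\in\mathbb T$ that is not a root of unity. For $w\in\mathbb T$ put

$$
\gamma_1(w)=(w,0,w),\qquad\gamma_2(w)=(w,w,0),\qquad\gamma_3(w)=(0,w,\lambda w).
$$

Identify $(w,i)$ with the labeled point $(\gamma_i(w),i)$, and let $\mu$ be uniform on $\mathbb T\times\{1,2,3\}$. Define a measure-preserving bijection $\tau$ by

$$
(w,1)\mapsto(w,2)\mapsto(w,3)\mapsto(\lambda w,1).
$$

We have

$$
|\gamma_1(w)-\gamma_2(w')|^2=|\gamma_2(w)-\gamma_3(w')|^2=2+|w-w'|^2,\qquad|\gamma_3(w)-\gamma_1(w')|^2=2+|\lambda w-w'|^2.
$$

So two points with different labels have intersecting closed balls of radius $1/\sqrt2$ exactly when one is the image of the other under $\tau$.

For a hard classifier $f$, let $G$ be the set of data points whose entire ball receives the correct label. By (7), $G$ is $\mu$-measurable and $J(f)=1-\mu(G)$. Since $G\cap\tau G=\emptyset$, we have $\mu(G)\le1/2$.

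Equality would make $\tau G$ the complement of $G$ up to null sets, so $G$ would be $\tau^6$-invariant up to null sets. But $\tau^6$ acts on each of the three circles as the ergodic rotation by $\lambda^2$. This forces $\mu(G)\in\{0,\frac13,\frac23,1\}$, a contradiction. Hence $J(f)>1/2$ for every hard classifier.

On the other hand, $\tau$ is aperiodic. For each $\delta>0$, Rokhlin's lemma gives a measurable $G$ with $G\cap\tau G=\emptyset$ and $\mu(G)>1/2-\delta$. By inner regularity we may take $G$ compact. For each label, form the union of the balls around the points of $G$ with that label. These three sets are compact and pairwise disjoint. Labeling them accordingly gives a Borel hard classifier with $J(f)<1/2+\delta$. The infimum is therefore $1/2$, and it is not attained. ∎

## 3 Applications

The lower bounds computed in [1] concern an empirical measure $\mu_n$, for which (8) is a finite convex program. Because an optimal population potential exists and satisfies a moment bound, these computations also certify lower bounds for the population risk.

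**Corollary 17.** *Consider the cross-entropy loss with $K$ labels and any cost satisfying Assumption 2. Let $\mu_n$ be the empirical measure of $n$ independent samples from $\mu$, and let $s>0$. With probability at least $1-e^{-s}$,*

$$
\mathsf P(\mu)\ge\mathsf P(\mu_n)-(1+\log K)\Big(2\sqrt{\frac sn}+\frac sn\Big).
$$

*Proof.* Let $u^*=-\log\psi^*$ be optimal for $\mu$, and let $U_1,\dots,U_n$ be its values at the samples. The constraints in (5) do not involve the measure. Hence $\mathsf P(\mu_n)\le\frac1n\sum_iU_i$, while $\mathbb EU_i=\mathsf P(\mu)$.

By Corollary 9, $\Pr(U_i>t)\le Ke^{-t}$. Thus $U_i\ge0$ is stochastically dominated by $\log K+\xi$, where $\xi$ is standard exponential. With $b=1+\log K$, every integer $q\ge2$ satisfies

$$
\mathbb EU_i^q\le\sum_{j=0}^q\binom qj(\log K)^j(q-j)!\le q!\,b^q.
$$

Bernstein's inequality [18, Theorem 2.10] states that if $\sum_i\mathbb EU_i^q\le\frac12q!\,\sigma^2b^{q-2}$ for all integers $q\ge2$, then

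$$
\Pr\Big(\sum_i(U_i-\mathbb EU_i)\ge\sqrt{2\sigma^2s}+bs\Big)\le e^{-s}.
$$

Take $\sigma^2=2nb^2$. ∎

The error term depends on neither the feature space nor the cost. The bound remains valid with any truncated value $\mathsf D_k(\mu_n)$ in place of $\mathsf P(\mu_n)$.

No reverse estimate holds in this generality. Take two equally likely classes, uniform on $\{0\}\times[0,1]$ and $\{2\}\times[0,1]$, with closed Euclidean unit balls. Then $\mathsf P(\mu)=\log2$, whereas $\mathsf P(\mu_n)=0$ almost surely.

## 4 Conclusions

For lower semicontinuous losses on a compact prediction space, condition (4) is necessary and sufficient for duality to hold for all Borel costs and all distributions. Under this condition, optimal potentials and optimal Borel classifiers always exist. We use regularity of the cost only to obtain continuous potentials and optimal attacks. Our selection of a classifier is not an algorithm, and the efficient evaluation of optimal classifiers for irregular costs is left open.

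## Appendix A. Additional details in the proof of Theorem 3

*Proof of Proposition 12.* Integrating the constraint against an admissible $\Pi$ gives "$\ge$" in (9). For an arbitrary set $E\subseteq\Omega$, let $\gamma(E)$ be the infimum on the left of (9) when the constraint is imposed only on $E$. The set function $\gamma$ is monotone, and $\gamma(\emptyset)=0$.

**Step 1: increasing limits and attainment.** We claim that if $E_n\uparrow E$, then $\gamma(E)=\sup_n\gamma(E_n)$ and the infimum defining $\gamma(E)$ is attained.

Let $s=\sup_n\gamma(E_n)$. If $s=\infty$, take $u\equiv\infty$. Otherwise, choose $u_n$ feasible on $E_n$ with $\int u_n\,d\mu\le s+1/n$. By (F5), the Cesàro means $\bar u_n$ of a subsequence converge $\mu$-a.e. Define $u=\limsup_n\bar u_n$ at *every* point of $\mathcal Z$. Fatou's lemma gives $\int u\,d\mu\le s$.

Each $\omega\in E$ lies in all but finitely many $E_n$. Since $p_\omega$ has finite support,

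$$
\langle p_\omega,u\rangle\ge\limsup_n\langle p_\omega,\bar u_n\rangle\ge h(\omega).
$$

So $u$ is feasible on $E$, which proves the claim. Taking $E_n=\Omega$ gives attainment in (9).

**Step 2: reduction to a compact set.** Replace $\Omega$ by $\Omega\times\mathbb N$, with data $\min\{h(\omega),j\}$ and $p_\omega$ at the point $(\omega,j)$. The left side of (9) is unchanged. The right side does not increase, since admissible measures project to admissible measures. So we may assume that $h$ is finite. By (F1), we may also give $\Omega$ a complete separable metric, with the same Borel sets, for which $h$ and $p$ are continuous.

There is nothing to prove if $\gamma(\Omega)=0$. Otherwise fix $0\le t<\gamma(\Omega)$. By Step 1 and separability, we can successively choose sets $F_k$, each a finite union of closed balls of radius $1/k$, such that

$$
\gamma(F_1\cap\dots\cap F_k)>t\qquad\forall k.
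$$

The set $F=\bigcap_kF_k$ is closed and totally bounded, hence compact.

Every open $O\supseteq F$ contains some $F_1\cap\dots\cap F_k$. Otherwise, points $\omega_k\in(F_1\cap\dots\cap F_k)\setminus O$ would form a totally bounded sequence, and a subsequence would converge to a point of $F\setminus O$. Therefore

$$
\gamma(O)>t\quad\text{for every open }O\supseteq F.\tag{11}
$$

In particular, $F\ne\emptyset$.

**Step 3: duality on the compact set.** For $g\in C(F)$, put

$$
\rho(g):=\inf\Big\{\int u\,d\mu:\ u\in C_b(\mathcal Z),\ u\ge0,\ \langle p_\omega,u\rangle\ge g(\omega)\ \ \forall\omega\in F\Big\}.
$$

The functional $\rho$ is finite and sublinear, and it vanishes on nonpositive functions.

Let $u$ be a competitor for $\rho(h)$, and let $\delta>0$. Then $u+\delta$ is feasible on the open set $\{\omega:\langle p_\omega,u\rangle+\delta>h(\omega)\}$, which contains $F$. By (11), $\int u\,d\mu+\delta>t$. Hence $\rho(h)\ge t$.

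By the Hahn–Banach theorem, there is a linear functional $\Lambda\le\rho$ on $C(F)$ with $\Lambda(h)=\rho(h)$. Since $\Lambda(g)\le0$ for $g\le0$, it is represented by some $\Pi\in\mathcal M_+(F)$. For every nonnegative $u\in C_b(\mathcal Z)$,

$$
\int\langle p_\omega,u\rangle\,d\Pi(\omega)\le\rho(\langle p_\cdot,u\rangle)\le\int u\,d\mu .
$$

Thus $\Pi$ is admissible and $\int h\,d\Pi\ge t$. Letting $t\uparrow\gamma(\Omega)$ completes the proof. ∎

## Appendix B. Proof of Theorem 7

**Part 1.** Write $\mathcal Z_0=\operatorname{spt}\mu$, and let $\bar{\mathsf P}$ be the supremum in the statement.

Let $u$ be feasible for $\mathsf D_{\rm cont}(\mu)$. The constraints with $|A|=1$ give $u\ge0$ on $\mathcal Z_0$. Redefining $u$ as $\infty$ off $\mathcal Z_0$ makes it feasible for (5). So $\mathsf P(\nu)\le\int u\,d\nu$ for all $\nu\in\mathcal P(\mathcal Z_0)$, and it follows that $\bar{\mathsf P}\le\mathsf D_{\rm cont}(\mu)$.

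For the reverse inequality, note that $\mathsf P=\mathsf D$ is concave in the measure and takes values in $[0,M]$. Let $t>\bar{\mathsf P}$. Then $(\mu,t)$ lies outside the weak closure of the convex set $\{(\nu,s):\nu\in\mathcal P(\mathcal Z_0),\ s\le\mathsf P(\nu)\}$. Strict separation gives $g\in C_b(\mathcal Z_0)$ and $\alpha,\beta\in\mathbb R$ with

$$
\beta\,\mathsf P(\nu)-\int g\,d\nu\le\alpha<\beta t-\int g\,d\mu\qquad\forall\nu\in\mathcal P(\mathcal Z_0).
$$

Taking $\nu=\mu$ shows that $\beta>0$. The function $u=(g+\alpha)/\beta$ then satisfies $\int u\,d\mu<t$ and $\int u\,d\nu\ge\mathsf P(\nu)$ on $\mathcal P(\mathcal Z_0)$.

For $\nu=\sum_ym_y\delta_{z_y}$, the constraints in (5) give $\mathsf P(\nu)=\mathsf D(\nu)\ge\ell_A(m)-c_A(z_A,m)$. So a Tietze extension of $u$ is feasible for $\mathsf D_{\rm cont}(\mu)$, and $\mathsf D_{\rm cont}(\mu)<t$.

**Part 2.** Encode $(A,z_A,m)$ by the measure $q=\sum_{y\in A}m_y\delta_{(z_y,y)}$ on $\mathcal Z\times\mathcal Y$. Let $Q$ be the set of these measures, and let $p_q$ be the $\mathcal Z$-marginal of $q$. If a sequence $q^n\in Q$ converges weakly, then its weights converge to some $m\in\Delta_{\mathcal Y}$, and $z_y^n$ converges for every $y\in A:=\operatorname{spt}m$. Hence $Q$ is closed. For large $n$,

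$$
c_{A_n}(z^n_{A_n},m^n)\ge\Big(\min_{y\in A}\frac{m_y^n}{m_y}\Big)\,c_A(z_A^n,m).
$$

Together with the hypotheses, this shows that $H(q):=(\ell_A(m)-c_A(z_A,m))^+$ is upper semicontinuous on $Q$. It takes values in $[0,M]$. By Theorem 3 and Proposition 12,

$$
\mathsf P(\nu)=\sup\Big\{\int H\,d\Pi:\ \Pi\in\mathcal M_+(Q),\ \int p_q\,d\Pi\le\nu\Big\}.\tag{12}
$$

Let $\nu_n\to\mu$, and choose $\Pi_n$ within $1/n$ of the supremum for $\nu_n$. These measures have mass at most one. Given $\delta>0$, choose compact sets $\mathcal Z_k$ with $\nu_n(\mathcal Z\setminus\mathcal Z_k)\le\delta4^{-k}$ for all $n$ and all $k\ge1$. The set

$$
\{q\in Q:\ p_q(\mathcal Z\setminus\mathcal Z_k)\le2^{-k}\ \ \forall k\ge1\}
$$

is compact by Prokhorov's theorem. By Markov's inequality, its complement has $\Pi_n$-mass at most $\delta$. Thus $(\Pi_n)$ is tight.

Along a subsequence realizing $\limsup_n\mathsf P(\nu_n)$, take a weak limit point $\Pi$. It satisfies $\int p_q\,d\Pi\le\mu$ and $\int H\,d\Pi\ge\limsup_n\mathsf P(\nu_n)$. So $\mathsf P$ is upper semicontinuous, and part 1 gives $\mathsf D_{\rm cont}(\mu)=\mathsf P(\mu)$.

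Taking $\nu_n=\mu$ yields a maximizer $\Pi$ in (12). If the infima defining $c_A$ are attained, (F4) gives a Borel map $q\mapsto\tilde x(q)$ that attains them $\Pi$-a.e. Use it to lift $\Pi|_{\{H>0\}}$ to the space of configurations. On the lift, $h=H$ and $\kappa\le M$. Lemma 16 now gives a maximizer in (2), which forms a saddle point with any solution of (1). ∎

*Verification of Remark 8.* Suppose that $\ell$ is convex and finite on $\Delta_{\mathcal Y}^\circ$. Mixing any prediction with a small multiple of the uniform vector shows that

$$
\ell_{\operatorname{spt}m}(m)=\inf_{v\in\Delta_{\mathcal Y}^\circ}\sum_{y\in\mathcal Y}m_y\ell(v,y).
$$

This is an infimum of continuous functions of $m$, so it is upper semicontinuous.

For the first class of costs, let $z_A^n\to z_A$ with $c_A(z_A^n,m)$ bounded. Near-minimizers $\tilde x_n$ have a convergent subsequence, and lower semicontinuity of $c_{\mathcal X}$ gives that of $c_A(\cdot,m)$. A constant sequence $z_A^n$ gives attainment. For the third class the argument is the same, using a weakly convergent subsequence and weak lower semicontinuity of the norm.

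For $c_{\mathcal X}=\min\{c_0,b\}$ and $z_y=(x_y,y)$,

$$
c_A(z_A,m)=\min_{A'\subseteq A}\Big\{\inf_{\tilde x}\sum_{y\in A'}m_yc_0(x_y,\tilde x)+b\sum_{y\in A\setminus A'}m_y\Big\}.
$$

Both properties therefore follow from the first case. ∎

## Appendix C. Limitations of finite and continuous potentials

In both examples, $\mathcal X=\mathbb R$, $\mathcal Y=\{1,2\}$, $V=\Delta_{\mathcal Y}$, and $\mu_i=\mu(\cdot\times\{i\})$.

**Example 18.** Let $\mu_1=\frac12\delta_0$, let $\mu_2$ be one half of Lebesgue measure on $[2,3]$, and use closed balls of radius one. Let $f$ equal $e_1$ on $(-\infty,1]$ and $e_2$ elsewhere.

For the cross-entropy loss, $J(f)=0$. An optimal potential must therefore have $u(0,1)=0$. The constraint $e^{-u(0,1)}+e^{-u(2,2)}\le1$ then forces $u(2,2)=\infty$, at a point of $\operatorname{spt}\mu$. So the dual problem has no real-valued solution.

Now take $\ell(v,1)=v_2$, and let $\ell(v,2)$ be $0$ at $v=e_2$ and $\infty$ elsewhere. This loss is convex, lower semicontinuous, and finite for both labels at $e_2$. Again $J(f)=0$. A potential that is feasible for $\mathsf D_{\rm cont}$ satisfies $m_1\le m_1u(0,1)+m_2u(2,2)$, and letting $m_2\downarrow0$ gives $u(0,1)\ge1$. Hence $\mathsf D_{\rm cont}(\mu)\ge\frac12>0=\mathsf P(\mu)$.

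**Example 19.** Let $c_{\mathcal X}$ vanish on the diagonal and at the pairs $(1/n,\,n+3)$ and $(2+1/n,\,n+3)$ for $n\ge1$, and let it be infinite elsewhere. This cost is lower semicontinuous. It also satisfies the coercivity condition as worded in [1]: boundedness of $\tilde x_n$ and of $c_{\mathcal X}(x_n,\tilde x_n)$ makes $(x_n,\tilde x_n)$ precompact.

Let $\mu_1=\frac38\delta_0+\frac18\sum_{n\ge1}2^{-n}\delta_{1/n}$, let $\mu_2$ be its translate by $2$, and let $\ell(v,i)=1-v_i$. Thresholding at $3/2$ shows that $\mathsf P(\mu)\le\frac18$. A feasible continuous potential satisfies $u(1/n,1)+u(2+1/n,2)\ge1$ for all $n$, and hence $u(0,1)+u(2,2)\ge1$. Thus $\mathsf D_{\rm cont}(\mu)\ge\frac38$.

Theorem 3 applies to both examples, so Borel potentials with values in $[0,\infty]$ give the exact value and attain it.
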